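# Root-n estimation of partial copulas and association measures: smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial copula describes the dependence between two responses after each has been adjusted for a covariate. For general nonparametric adjustments, Gijbels, Omelka and Veraverbeke (2015a) obtained only a nonparametric rate for this copula and for the partial Kendall's tau. We study when the rate $n^{-1/2}$ is attainable, allowing the conditional copula to change with the covariate.

Let the covariate have a density on $[0,1]^d$ bounded away from zero and infinity. Let the conditional margins be $s$-Hölder and the joint conditional distribution function $t$-Hölder in the covariate, $0<t\le s$, and let the conditional copulas be $\beta$-Hölder in their arguments, $\beta>1$. If $1<s\le d/2$, we also assume that the conditional margins are comparable. When
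$$d<\min\{2(\beta-1)s,\ 2s+(2-3/\beta)t\},$$
we construct an estimator with an i.i.d. representation, uniformly on compact sets inside the region where the copulas are smooth. Under the reverse strict inequality no estimator is uniformly $\sqrt n$-consistent, even at one point. For the partial Kendall's tau, under the usual boundary growth condition on second derivatives of the copulas, the threshold is $s=d/2$. The cases of equality are left open.

**MSC subject classifications:** Primary 62G05, 62H20; secondary 62G20.

**Keywords and phrases:** Conditional copula, minimax lower bound, partial copula, partial Kendall's tau, weak convergence.

## 1. Introduction

Consider a pair of responses $Y=(Y_1,Y_2)$ observed together with a covariate $X$. Part of the association between the responses may be due to the influence of $X$ on each of them. This influence is removed by passing to $U_j=F_{jX}(Y_j)$, where $F_{jx}$ is the distribution function of $Y_j$ given $X=x$. The distribution function $\bar C$ of $U=(U_1,U_2)$ is the *partial copula* (Bergsma, 2011), and its Kendall's tau $\bar\tau$ is the *partial Kendall's tau*.

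Gijbels, Omelka and Veraverbeke (2015a) studied estimation of both for a scalar covariate. They derived i.i.d. representations when the margins follow location-scale models. For general margins with two derivatives in $x$, their Theorems 3 and 6 give at best the rate $(\log n/n)^{2/5}$. Their Section 6 contrasts this with the average conditional Kendall's tau, for which they reach the parametric rate without a location-scale model.

Most related work uses the simplifying assumption that the conditional copula is free of $x$; see Gijbels, Omelka and Veraverbeke (2015b) and Neumeyer and Omelka (2023). The closest result is that of Portier and Segers (2018). Under that assumption they prove weak convergence on compact subsets of $(0,1)^2$, for a scalar covariate and margins with more than three derivatives. Petersen and Hansen (2021) obtain normal limits for smooth correlations of $U$ under conditional independence. Escanciano and Gazzei (2026) treat the conditional rank correlation, that is, the partial Spearman's rho, by first-order debiasing. These last three papers require margins estimated at rate $o_P(n^{-1/4})$, or a corresponding product condition.

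The aim of this paper is to find how much smoothness is needed without the simplifying assumption and without location-scale models. Let $X$ have a density on $[0,1]^d$ bounded above and below, and let $s,t,\beta$ be the Hölder exponents described in the abstract. Put
$$d^*=\min\{2(\beta-1)s,\ 2s+(2-3/\beta)t\}.\tag{1.1}$$
We give an asymptotically linear estimator of $\bar C$ for $d<d^*$, inside the region where the conditional copulas are smooth. A comparability condition on the margins is needed if $1<s\le d/2$. For $d>d^*$ we show that uniform $\sqrt n$-consistency is impossible.

For $\beta>2$ the positive result reaches into the range $s<d/2$, where the margins cannot be estimated at rate $n^{-1/4}$. For $\bar\tau$ we obtain the missing i.i.d. representation whenever $s>d/2$, under the second-derivative bounds of Gijbels, Omelka and Veraverbeke (2015a), and we show that this threshold cannot be lowered. Our estimators differ from theirs, and we claim nothing new about their estimators.

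The thresholds $4s=d$ and $2(s+t)=d$ are classical for smooth integral functionals and bilinear functionals (Birgé and Massart, 1995; Robins et al., 2009). The extra term $-3t/\beta$ in (1.1) appears because the correction for the unknown margins involves a derivative of the conditional copula at a single point.

Several of our tools are borrowed. Undersmoothing on separate subsamples comes from Newey and Robins (2018). Taylor terms are estimated by products of independent estimates, as in Koltchinskii and Li (2023). Our recursions are instances of defect correction (Stetter, 1978). The lower bounds adapt the random-sign mixtures of Robins et al. (2009) and the moment matching of Lepski, Nemirovski and Spokoiny (1999).

Section 2 fixes the concepts, Section 3 defines the estimators, and Section 4 states the results. Section 5 discusses their limits. The formal assumptions and the proofs are in Appendices A–D.

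## 2. The partial copula and its influence function

Let $H_x$ be the distribution function of $Y$ given $X=x$. Its margins are assumed continuous, so that $H_x(y)=C_x(F_{1x}(y_1),F_{2x}(y_2))$ for a unique conditional copula $C_x$. Then
$$\bar C(u)=\mathsf E\,C_X(u),\qquad \bar\tau=4\iint\bar C\,d\bar C-1 .$$
Write $C_x^{(j)}=\partial C_x/\partial u_j$, with the value $0$ where this derivative does not exist, and define
$$\psi_u(X,U)=\mathbb I\{U\le u\}-\bar C(u)-\sum_{j=1}^2C_X^{(j)}(u)\big[\mathbb I\{U_j\le u_j\}-u_j\big].\tag{2.1}$$
Lemma D.4 identifies $\psi_u$ as the efficient influence function of $\bar C(u)$ in the unrestricted nonparametric model. Under the simplifying assumption it is the influence function of the empirical copula of the unobserved $U_i$.

## 3. Estimation of the partial copula and the partial Kendall's tau

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Split the sample into a fixed number of folds of nearly equal size. One is the *evaluation fold* and one is the *pilot fold*. The others supply the local estimates below. Put
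$$\rho=\frac{s}{2s+d},\qquad r=n^{-\rho}\log n,\qquad p=\lceil\beta\rceil-1 .$$
Multi-indices $a,b\in\mathbb N_0^2$ always satisfy $1\le|a|,|b|\le p$, where $|a|=a_1+a_2$. For other vectors $|\cdot|$ is the maximum norm.

### 3.1. Pilot quantiles and local estimates

Given a *size* $k$, partition $[0,1]^d$ into cubes of side $1/\lceil(n/k)^{1/d}\rceil$. For a given fold, let $w_{ni}(x)$ be the weights of the least squares polynomial fit of degree $\lceil s\rceil-1$ in the cube containing $x$. Set them to zero if the fit is not unique.

With the pilot fold and size $n^{2\rho}$, define
$$\tilde F_{jx}(y)=\sum_iw_{ni}(x)\mathbb I\{Y_{ji}\le y\},\qquad \xi_j(x,z_j)=\inf\{y:\tilde F_{jx}(y)\ge z_j\}\in[-\infty,\infty].$$
Fix $x$ and $u$. For $z\in[0,1]^2$ write $\xi(z)=(\xi_1(x,z_1),\xi_2(x,z_2))$, and let $v(z)$ have coordinates $F_{jx}(\xi_j(x,z_j))$. Consider the following functions of $y$:
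$$A_j^\circ=u_j-\mathbb I\{y_j\le\xi_j(x,u_j)\},\qquad S_j^\circ(z)=\mathbb I\{y_j\le\xi_j(x,z_j)\}-\mathbb I\{y_j\le\xi_j(x,u_j)\},$$
$$T^\circ(z)=\mathbb I\{y\le\xi(z)\}-\mathbb I\{y\le\xi(u)\}.$$
Their means under $H_x$ are
$$A=u-v(u),\qquad S(z)=v(z)-v(u),\qquad T(z)=C_x(v(z))-C_x(v(u)).$$
If $V$ is one of $A_j,S_j(z),T(z)$, its *local estimate* is $\hat V=\sum_iw_{ni}(x)V^\circ(Y_i)$. For a product $V=V_1\cdots V_J$ of such quantities, take local estimates of size $k$ and put
$$[V]_k=\prod_{i=1}^J\hat V_i,\qquad \langle V\rangle_k(y)=\sum_{i=1}^JV_i^\circ(y)\prod_{i'\ne i}\hat V_{i'}-(J-1)\prod_{i=1}^J\hat V_i .$$
*Each factor of each bracket below is computed from a fold of its own.* The number of folds needed does not depend on $n$, $x$ or $u$.

### 3.2. Partial copula

The indicator $\mathbb I\{Y\le\xi(u)\}$ has conditional mean $C_x(v(u))$ instead of $C_x(u)$. We correct it by finite differences at several resolutions.

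Let $0<e_0<e_1<\rho$, $0<\epsilon<e_0$ and $N\in\mathbb N$ be as in Lemma D.1. For $l=0,\dots,N$ put
$$\varrho=n^{(e_1-e_0)/N},\qquad m_l=n^{e_0}\varrho^l,\qquad k_l=(m_l/B)^2,$$
where $B=1$ if $s>d/2$, and $B=(m_0n^{-\epsilon})^{1/2}$ otherwise. Let $k_{l,a}=k_l$ if $|a|=1$, and $k_{l,a}=m_l^2$ if $|a|\ge2$.

The *nodes of level $l$* are the points $u+(\varsigma_1i_1,\varsigma_2i_2)/m_l$ with $i_1,i_2\in\{0,\dots,p\}$. Here $\varsigma_j=1$ if $u_j\le1/2$ and $\varsigma_j=-1$ otherwise. Nodes of different levels are treated as distinct.

Let $\lambda_{l,a}$ be the signed measure on the nodes of level $l$ that returns the coefficient of $(z-u)^a$ in the tensor-product interpolating polynomial. With TV denoting the total variation norm,
$$\int(z-u)^b\,\lambda_{l,a}(dz)=\mathbb I\{a=b\},\qquad \mathrm{TV}(\lambda_{l,a})=O(m_l^{|a|}).\tag{3.1}$$

We first construct a signed measure $\mu_0$ for which $\int S^a\,d\mu_0$ is close to $A^a$ on average. Start from $\mu_{N+1}=0$ and set, for $l=N,\dots,0$,
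$$\mu_l=\mu_{l+1}+\sum_a\Big\{[A^a]_{k_{l,a}}-\int[S(z)^a]_{k_l}\,\mu_{l+1}(dz)\Big\}\lambda_{l,a}.\tag{3.2}$$
Each step corrects the previous ones on a coarser grid in $u$ and a finer partition in $x$.

Next we estimate the Taylor coefficients of $C_x$. Start from $\hat c_a^{(0)}=0$ and set
$$\hat c_a^{(i+1)}=\hat c_a^{(i)}+\int\Big\{[T(z)]_{k_0}-\sum_b\hat c_b^{(i)}[S(z)^b]_{k_0}\Big\}\lambda_{0,a}(dz).\tag{3.3}$$
Let $\hat c_a=\hat c_a^{(i_*)}$ for a fixed integer $i_*>\beta e_0/(\rho-e_0)$. The corrected indicator is
$$\Psi_u(x,y)=\mathbb I\{y\le\xi(u)\}+\int T^\circ(z)\,\mu_0(dz)+\sum_a\hat c_a\Big\{\langle A^a\rangle_{m_0^2}-\int\langle S(z)^a\rangle_{k_0}\,\mu_0(dz)\Big\}.\tag{3.4}$$

Rotate the roles of the folds cyclically, and let $\Psi_u^{[i]}$ be the version whose evaluation fold contains $i$. On the grid $\{0,1/n,\dots,1\}^2$ define
$$\hat C_n(u)=\frac1n\sum_{i=1}^n\Psi_u^{[i]}(X_i,Y_i).$$
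Elsewhere define $\hat C_n(u)$ by rounding $u$ down to the grid.

### 3.3. Partial Kendall's tau

Put $u_\star=\min(u_1,u_2,1-u_1,1-u_2)$ and
$$W_n(u)=1+\frac1{(u_\star+r)\log n},\qquad \|g\|_W=\sup_u\frac{|g(u)|}{W_n(u)}.$$
From a fixed uniformly dense sequence of copulas, let $\check C_n$ be the first that minimizes $\|\hat C_n-C\|_W$ up to $1/n$. We estimate $\bar\tau$ by
$$\hat\tau_n=4\iint\check C_n\,d\check C_n-1 .$$

## 4. Theoretical results

Throughout, $0<t\le s$ and $\beta>1$. The assumptions are stated in Appendix A. In brief:

- **(X)** bounds the density of $X$ above and below.
- **(F)** and **(H)** are the Hölder conditions in $x$, of orders $s$ and $t$.
- **(C)** requires the $C_x$ to be $\beta$-Hölder on a square $I^2\subset[0,1]^2$.
- **(R)** is the comparability condition. It is void unless $1<s\le d/2$, and hence void for $d\le2$.
- **(Cn)** is the usual growth condition on the second derivatives of $C_x$.

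Let $\mathcal P$ be the class of distributions satisfying (X), (F), (H), (C) and (R) with a given constant $L$.

### 4.1. Results for the partial copula

**Theorem 1.** *Assume (X), (F), (H), (C), (R) and $d<d^*$. Let $K$ be a compact subset of the interior of $I^2$ relative to $[0,1]^2$; thus $K=[0,1]^2$ is allowed if $I=[0,1]$. Then, uniformly in $u\in K$,*
$$\sqrt n\,\big(\hat C_n(u)-\bar C(u)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_u(X_i,U_i)+o_P(1).$$
*This process converges weakly in $\ell^\infty(K)$ to a centred Gaussian process with continuous paths and covariance $\mathsf E\,\psi_u\psi_{u'}$. Its supremum norm over $K$ is $O_P(1)$ uniformly over $\mathcal P$.*

We say that a real parameter $\theta$ has *rate exponent at most $\alpha$* over a class of distributions if, for every $\varepsilon>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_P\ P\big(|\hat\theta_n-\theta(P)|\ge n^{-\alpha-\varepsilon}\big)\ge\tfrac12 .$$
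The infimum is over all estimators and the supremum is over the class.

**Theorem 2.** *Let $u\in(0,1)^2$ and let $L$ be sufficiently large. Over $\mathcal P$, even with $I=[0,1]$, the parameter $\bar C(u)$ has rate exponent at most*
$$\min\Big\{\frac{\beta s}{2s+d},\ \frac{2(s+t-t/\beta)}{d+2s+2t-t/\beta}\Big\}.$$
*This number is smaller than $1/2$ exactly when $d>d^*$.*

For $t=s$ the two theorems place the threshold at
$$\frac sd=\max\Big\{\frac1{2\beta-2},\ \frac{\beta}{4\beta-3}\Big\}.$$
The second term is the larger one for $\beta>(3+\sqrt3)/2$.

| $\beta$ | $2$ | $3$ | $4$ | $\to\infty$ |
|---|---|---|---|---|
| threshold for $s/d$ | $1/2$ | $1/3$ | $4/13$ | $1/4$ |

For example, take a scalar covariate, $t=s$ and $\beta=3$. Hölder continuity in $x$ of any order above $1/3$ then gives the parametric rate, and no order below $1/3$ does.

### 4.2. Results for the partial Kendall's tau

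**Theorem 3.** *Assume (X), (F), (H) and one of the following:*

*(a) (Cn) holds and $s>d/2$, the estimator being tuned with $\beta=2$;*

*(b) (C) and (R) hold with $I=[0,1]$, and $d<d^*$.*

*Then $\sqrt n(\hat\tau_n-\bar\tau)=n^{-1/2}\sum_{i=1}^n\phi(X_i,U_i)+o_P(1)$, where*
$$\phi(X,U)=8\bar C(U)-8U_1-8U_2+6-2\bar\tau-8\sum_{j=1}^2\iint C_X^{(j)}(u)\big[\mathbb I\{U_j\le u_j\}-u_j\big]\,d\bar C(u).$$
*Moreover, $\sqrt n(\hat\tau_n-\bar\tau)=O_P(1)$ uniformly over each of the two classes.*

**Theorem 4.** *Let $L$ be sufficiently large.*

*(a) Over the class defined by (X), (F), (H) and (Cn), $\bar\tau$ has rate exponent at most $2s/(2s+d)$. This is below $1/2$ if $s<d/2$.*

*(b) Over $\mathcal P$ with $I=[0,1]$ and any $\beta>1$, $\bar\tau$ has rate exponent at most $2(s+t)/(d+2s+2t)$. This is below $1/2$ if $s+t<d/2$.*

Thus the threshold in Theorem 3(a) is exact, and that in Theorem 3(b) is exact in the limit $\beta\to\infty$.

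**Remark 1.** Given (F), assumption (H) holds for some $t>0$ as soon as $x\mapsto C_x(u)$ is Hölder continuous of some order, uniformly in $u$. Any $t>0$ suffices in Theorem 3(a). Compared with Theorem 5 of Gijbels, Omelka and Veraverbeke (2015a), where $d=1$, the location-scale model and the smoothness of the density of $X$ are no longer needed. Margins that are Hölder in $x$ of any order above $1/2$ are enough.

## 5. Conclusion and discussion

Neither a location-scale model nor the simplifying assumption is needed for $\sqrt n$-estimation of the partial copula and the partial Kendall's tau. In the Hölder classes considered here, attainability for the partial copula is decided by comparing $d$ with $d^*$.

Some questions remain. We do not treat $d=d^*$, or $s=d/2$ in Theorem 3(a). For $2<\beta<\infty$ our two bounds for $\bar\tau$ need not meet. We do not know whether (R) can be removed. Under (Cn), the representation on the whole square is proved only in the norm $\|\cdot\|_W$.

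Finally, the estimators require known smoothness exponents and may use many folds. They establish what is attainable asymptotically and are not designed for small samples.

## Appendix A: Asymptotic result for the partial copula

### Regularity assumptions

For $\gamma>0$, let $\mathcal H^\gamma(L)$ consist of the functions whose partial derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, those of highest order being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Let $I\subset[0,1]$ be a closed interval of positive length.

**(X)** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.

**(F)** Each $F_{jx}$ is continuous, and $x\mapsto F_{jx}(y)$ belongs to $\mathcal H^s(L)$ for every $y$.

**(H)** $x\mapsto H_x(y)$ belongs to $\mathcal H^t(L)$ for every $y$.

**(C)** For every $x$, the restriction of $C_x$ to $I^2$ belongs to $\mathcal H^\beta(L)$.

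**(R)** If $1<s\le d/2$, then for all $j,x,x'$ and all $y<y'$ with $F_{jx}(y),F_{jx}(y')\in I$,
$$F_{jx'}(y')-F_{jx'}(y)\le L\{F_{jx}(y')-F_{jx}(y)+|x-x'|^s\}.$$

**(Cn)** Each $C_x$ is twice continuously differentiable on $(0,1)^2$, and for $i,j\in\{1,2\}$,
$$|\partial_i\partial_jC_x(u)|\le L\{u_i(1-u_i)u_j(1-u_j)\}^{-1/2}.$$

Assumption (R) holds if the conditional densities satisfy $f_{jx'}(y)\le Lf_{jx}(y)$ whenever $F_{jx}(y)\in I$. For $s\le1$ its inequality follows from (F), with a larger constant. The bounds in (Cn) are satisfied by the Gaussian, Student, Clayton and Gumbel copulas (Omelka, Gijbels and Veraverbeke, 2009).

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbol $\lesssim$ hides constants that may depend on $q$, but not on $n,x,u$ or the distribution within the class. We write $a_n\ll b_n$ if $a_n\lesssim n^{-c}b_n$ for some $c>0$ *not depending on $q$*. Put
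$$\eta(k)=(k/n)^{s/d},\qquad \zeta(k)=(k/n)^{t/d},$$
$$\kappa_l=m_l\,\eta(k_l)+m_l^2\,r\,\eta(m_l^2),\qquad \delta=m_N^{-\beta}+\eta(m_0^2)^2+\max_lm_l^{-\beta}\kappa_l .$$
Lemma D.1 provides
$$\zeta(k_0)\le m_0^{-\beta},\qquad \varrho^\beta m_Nr\ll1,\qquad \varrho^\beta\delta\ll n^{-1/2}.\tag{A.1}$$
By construction $1\le B\ll\sqrt{m_0}$. Every size $k$ in (3.2)–(3.4) is at most $m_N^2$, so that $\eta(k)\le r\ll k^{-1/2}$.

**Proposition A.1.** *Assume (X), (F), (H), (R) and $d<d^*$. Fix $u$ and $\Lambda\ge1$, and put $\mathcal N=\{z\in[0,1]^2:|z-u|\le(p+1)/m_0\}$. If $1<s\le d/2$, suppose that $\mathcal N\subset I^2$. Suppose that there are polynomials $P_x$ of degree at most $p$, with uniformly bounded coefficients, such that $\partial_jP_x(u)=C_x^{(j)}(u)$ and*
$$|C_x(z)-P_x(z)|\le\Lambda(|z-u|+r)^\beta,\qquad z\in\mathcal N.\tag{A.2}$$
*Let $\mathcal E$ be the evaluation fold. Conditionally on all covariates and the pilot fold, on the event of Lemma D.2, for every $q\ge8$,*
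$$\Big\|\frac1n\sum_{i\in\mathcal E}\big\{\Psi_u(X_i,Y_i)-\bar C(u)-\psi_u(X_i,U_i)\big\}\Big\|_q\ll\Lambda n^{-1/2}.$$

### Proof of Theorem 1

Put $\mathbb G_n(u)=n^{-1/2}\sum_i\psi_u(X_i,U_i)$. Apply Proposition A.1 to each rotation of the folds. Markov's inequality with large $q$ and a union bound over at most $(n+1)^2$ points show that, for some $c>0$ and with probability tending to one,
$$\big|\sqrt n(\hat C_n(u)-\bar C(u))-\mathbb G_n(u)\big|\le n^{-c}\Lambda(u)\tag{A.3}$$
at all grid points where the proposition applies with $\Lambda=\Lambda(u)$. This is uniform over the class.

Under (C), take $P_x$ to be the Taylor polynomial at $u$. For large $n$ the proposition then applies with constant $\Lambda$ on a compact relative neighbourhood of $K$. Rounding to the grid changes $\bar C$ by at most $2/n$. By Lemma D.3 it changes $\mathbb G_n$ by $o_P(1)$, uniformly in $u$. That lemma also gives the remaining assertions. ∎

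### Proof of Proposition A.1

All expectations are conditional as in the statement, and all bounds are uniform in $x$. Different folds are independent, so the means and moments of products of estimates factorize.

#### Local estimates

Let $z$ be a node of level $l$ or higher, so that $|z-u|\le p/m_l$. For local estimates of size $k$, Lemma D.2 gives
$$|A|\le r,\qquad |S(z)-(z-u)|\le2r,$$
$$|\mathsf E\hat A_j-A_j|+|\mathsf E\hat S_j(z)-S_j(z)|\lesssim\eta(k),\qquad |\mathsf E\hat T(z)-T(z)|\lesssim\zeta(k).\tag{A.4}$$
Suppose that $P(V^\circ(Y)\ne0\mid X=x')\le\pi$ throughout the cube containing $x$. Bernstein's inequality then gives
$$\|\hat V-\mathsf E\hat V\|_q\lesssim\sqrt{\pi/k}+1/k .$$
Take $k=k_l$ and $V=S_j(z)$ or $T(z)$. There are two cases.

- If $s\le d/2$, then (R), or (F) when $s\le1$, allows $\pi\lesssim1/m_l$. Moreover $k_l\ge m_ln^\epsilon$.
- If $s>d/2$, then (F) allows $\pi\lesssim1/m_l+(k_l/n)^{\min(s,1)/d}\ll1$. Moreover $k_l=m_l^2$.

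In both cases $\|\hat V-\mathsf E\hat V\|_q\ll1/m_l$. For $V=A_j$ use $\pi=1$. Together with (A.1) and (A.4), this yields
$$\|[A^a]_k\|_q\lesssim k^{-|a|/2},\qquad \|[S(z)^a]_{k_l}-(z-u)^a\|_q\ll m_l^{-|a|},\qquad \|[T(z)]_{k_0}-T(z)\|_q\ll m_0^{-1}.\tag{A.5}$$

#### Treatment of $\mu_l$

Put $\bar\mu_l=\mathsf E\mu_l$. Induction over the fixed number of levels, using (3.1), (A.4) and (A.5), gives
$$\|\mathrm{TV}(\mu_l)\|_q\lesssim B,\qquad \mathrm{TV}(\bar\mu_l)\lesssim1.\tag{A.6}$$
Define the defects and their scaled norms by
$$D_a(\mu)=A^a-\int S(z)^a\,\mu(dz),\qquad |D|_l=\max_am_l^{|a|}|D_a|,$$
with the convention $m_{N+1}=m_N$. Taking expectations in (3.2),
$$\bar\mu_l-\bar\mu_{l+1}=\sum_a\{D_a(\bar\mu_{l+1})+\varepsilon_{l,a}\}\lambda_{l,a},\qquad |\varepsilon_l|_l\lesssim\kappa_l.\tag{A.7}$$
Indeed, the bias of $[S(z)^a]_{k_l}$ is $O(m_l^{1-|a|}\eta(k_l))$, and that of $[A^a]_{k_{l,a}}$ is $O(r^{|a|-1}\eta(k_{l,a}))$.

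By (3.1) and (A.4),
$$\Big|\int S^b\,d\lambda_{l,a}-\mathbb I\{a=b\}\Big|\lesssim m_l^{|a|-|b|}\,m_lr .$$
Hence (A.7) implies
$$|D(\bar\mu_l)|_l\lesssim m_lr\,|D(\bar\mu_{l+1})|_{l+1}+\kappa_l .$$
Initially $|D(0)|_{N+1}\lesssim1\le\delta m_N^\beta$. Since $\varrho^\beta m_lr\lesssim1$ and $\kappa_l\le\delta m_l^\beta$, induction gives $|D(\bar\mu_l)|_l\lesssim\delta m_l^\beta$.

By (A.7) it follows that $\mathrm{TV}(\bar\mu_l-\bar\mu_{l+1})\lesssim\varrho^\beta\delta m_l^\beta$. This increment is carried by the nodes of level $l$. Therefore
$$|D_a(\bar\mu_0)|\lesssim\delta m_0^{\beta-|a|},\qquad \int(|z-u|+r)^\beta\,|\bar\mu_0|(dz)\lesssim\varrho^\beta\delta.\tag{A.8}$$

#### Treatment of $\hat c_a$

Define $c_a$ by $P_x(v(u)+w)=P_x(v(u))+\sum_ac_aw^a$. These coefficients are bounded, and the two with $|a|=1$ are within $O(r)$ of the corresponding $C_x^{(j)}(u)$. Put
$$R(z)=T(z)-\sum_ac_aS(z)^a,\qquad R_0=C_x(v(u))+\sum_ac_aA^a-C_x(u).$$
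By (A.2), at every node,
$$|R(z)|\lesssim\Lambda(|z-u|+r)^\beta,\qquad |R_0|\lesssim\Lambda r^\beta.\tag{A.9}$$
The scaled errors $\Delta_a^{(i)}=m_0^{-|a|}(\hat c_a^{(i)}-c_a)$ satisfy $\Delta^{(i+1)}=\Theta\Delta^{(i)}+Z$, where
$$\Theta_{ab}=m_0^{|b|-|a|}\int\{(z-u)^b-[S^b]_{k_0}\}\,d\lambda_{0,a},\qquad Z_a=m_0^{-|a|}\int\Big\{[T]_{k_0}-\sum_bc_b[S^b]_{k_0}\Big\}\,d\lambda_{0,a}.$$
The pair $(\Theta,Z)$ of each step is independent of $\Delta^{(i)}$. By (A.1), (A.4), (A.5) and (A.9), entrywise,
$$|\mathsf E\Theta|\lesssim m_0r,\qquad \|\Theta\|_q\ll1,\qquad |\mathsf EZ|\lesssim\Lambda m_0^{-\beta},\qquad \|Z\|_q\ll\Lambda/m_0 .$$
Also $|\Delta^{(0)}|\lesssim1/m_0$ and $(m_0r)^{i_*}\lesssim m_0^{-\beta}$. With $\bar c_a=\mathsf E\hat c_a$ we obtain
$$|\bar c_a-c_a|\lesssim\Lambda m_0^{|a|-\beta},\qquad \|\hat c_a-c_a\|_q\ll\Lambda m_0^{|a|-1}.\tag{A.10}$$
In particular $|\bar c_a|\lesssim\Lambda$ and $\|\hat c_a\|_q\lesssim\Lambda m_0^{|a|-1}$. The last bound holds with $\ll$ when $|a|\ge2$.

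#### Decomposition

Regard $\Xi=\Psi_u-\bar C(u)-\psi_u$ as a function of $(x,y)$, and put
$$G(x)=\int\Xi(x,y)\,dH_x(y)=\int\Psi_u(x,y)\,dH_x(y)-C_x(u).$$
The quantity to be bounded is $M_{1n}+M_{2n}+M_{3n}$, where
$$M_{1n}=\frac1n\sum_{i\in\mathcal E}\mathsf EG(X_i),\qquad M_{2n}=\frac1n\sum_{i\in\mathcal E}(G-\mathsf EG)(X_i),\qquad M_{3n}=\frac1n\sum_{i\in\mathcal E}\{\Xi(X_i,Y_i)-G(X_i)\}.$$
For $V=V_1\cdots V_J$, expanding the products shows that
$$Q(V):=\int\langle V\rangle_k\,dH_x-V=\sum_{\mathcal J\subset\{1,\dots,J\},\ |\mathcal J|\ge2}(1-|\mathcal J|)\prod_{i\in\mathcal J}(\hat V_i-V_i)\prod_{i\notin\mathcal J}V_i .$$
For the brackets of $V=A^a$ and $V=S(z)^a$ in (3.4), this gives
$$|\mathsf EQ(V)|\lesssim\eta(m_0^2)^2\le\min(\delta,r^2),\qquad \|Q(V)\|_q\lesssim m_0^{-|a|}.\tag{A.11}$$
Integrating (3.4) yields the exact identity
$$G=R_0+\int R\,d\mu_0+\sum_a(\hat c_a-c_a)D_a(\mu_0)+\sum_{|a|\ge2}\hat c_a\Big\{Q(A^a)-\int Q(S(z)^a)\,\mu_0(dz)\Big\}.\tag{A.12}$$
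Here $\mu_0$, $\hat c$ and the variables $Q$ are mutually independent.

#### Treatment of $M_{1n}$

Take expectations in (A.12) and use (A.8)–(A.11). This gives $|\mathsf EG|\lesssim\Lambda\varrho^\beta\delta\ll\Lambda n^{-1/2}$.

#### Treatment of $M_{2n}$

Reveal the folds in stages, each of which uses a single size $k$:

1. For $l=N,\dots,0$, first the folds of $[A^a]_{m_l^2}$ with $|a|\ge2$, and then the other folds of step $l$ of (3.2).
2. The folds of the brackets $\langle A^a\rangle_{m_0^2}$.
3. All remaining folds of (3.3) and (3.4), which use size $k_0$.

Then $G-\mathsf EG$ is a sum of a fixed number of martingale differences. Let $G'$ be the difference belonging to a stage of size $k$. Given the earlier stages, the sums of $G'(X_i)$ over different cubes of size $k$ are independent and centred. There are $O(n/k)$ cubes, each with $O(k)$ points of $\mathcal E$. The Marcinkiewicz–Zygmund and Minkowski inequalities give
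$$\Big\|\frac1n\sum_{i\in\mathcal E}G'(X_i)\Big\|_q\lesssim\sqrt{k/n}\ \sup_x\|G'(x)\|_q .$$
It therefore suffices to prove
$$\|G'(x)\|_q\ll\Lambda k^{-1/2}.\tag{A.13}$$

For stage 3, note that $\|D_a(\mu_0)\|_q\lesssim Bm_0^{-|a|}$ by (A.6). Thus (A.9)–(A.12) give
$$\|G'\|_q\le2\|G\|_q\ll\Lambda B/m_0=\Lambda k_0^{-1/2}.$$
For stage 2 we have $G'=\sum_{|a|\ge2}\bar c_a\{Q(A^a)-\mathsf EQ(A^a)\}$. Its norm is $O(\Lambda m_0^{-2})\ll\Lambda/m_0$, as required.

Now consider a stage belonging to step $l$ of (3.2). After averaging over stages 2 and 3, $G$ equals a constant plus $\int g\,d\mu_0$, with the nonrandom function
$$g(z)=R(z)-\sum_a(\bar c_a-c_a)S(z)^a-\sum_{|a|\ge2}\bar c_a\,\mathsf EQ(S(z)^a).$$
By (A.9)–(A.11), at every node,
$$|g(z)|\lesssim\Lambda(m_0^{1-\beta}+r)(|z-u|+r).\tag{A.14}$$
Put $\|\nu\|_*=\int(|z-u|+r)\,|\nu|(dz)$. The stage changes the conditional mean of $\mu_l$ by a measure $\nu$ on the nodes of level $l$. By (A.5) and (A.6), $\|\mathrm{TV}(\nu)\|_q$ is $O(1)$ at the first stage of the step and $O(B)$ at the second. In both cases it is $O(m_lk^{-1/2})$. Hence $\|\nu\|_*$ is $O(k^{-1/2})$ in $L^q$.

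The later steps $l'<l$ are averaged out in $G'$. They act on this change through the linear maps
$$\nu\mapsto\nu-\sum_a\Big(\int\mathsf E[S(z)^a]_{k_{l'}}\,\nu(dz)\Big)\lambda_{l',a}.$$
These maps are bounded for $\|\cdot\|_*$, because
$$|\mathsf E[S(z)^a]_{k_{l'}}|\lesssim(|z-u|+r)m_{l'}^{1-|a|},\qquad \|\lambda_{l',a}\|_*\lesssim m_{l'}^{|a|-1}.$$
Together with (A.14), this proves (A.13).

#### Treatment of $M_{3n}$

Write $|\cdot|_x$ for the norm of $L^2(H_x)$. Replacing the indicators $\mathbb I\{y_j\le\xi_j(x,u_j)\}$ by $\mathbb I\{F_{jx}(y_j)\le u_j\}$ costs $O(\sqrt r)$ in this norm. At every node $|T^\circ(z)|_x+|S_j^\circ(z)|_x\lesssim m_0^{-1/2}$. By (A.5), the following bounds hold in $L^q$:
$$|\langle S(z)^a\rangle_{k_0}|_x\lesssim m_0^{1/2-|a|},\qquad \sup_y|\langle S(z)^a\rangle_{k_0}|+\sup_y|\langle A^a\rangle_{m_0^2}|\lesssim m_0^{1-|a|}.$$
So the terms of (3.4) that contain $\mu_0$ have norm $O(\Lambda Bm_0^{-1/2})\ll\Lambda$. By (A.10), the terms $\hat c_a\langle A^a\rangle_{m_0^2}$ with $|a|\ge2$ have norm $\ll\Lambda$. Those with $|a|=1$ differ from $C_x^{(j)}(u)A_j^\circ$ by an amount $\ll\Lambda$. Comparing with (2.1),
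$$\big\|\,|\Xi(x,\cdot)|_x\big\|_q\ll\Lambda,\qquad \big\|\sup_y|\Xi(x,y)|\big\|_q\lesssim\Lambda B .$$
Given the other folds, the summands of $M_{3n}$ are independent and centred. Rosenthal's inequality gives
$$\|M_{3n}\|_q\lesssim\Lambda n^{-1/2-c}+\Lambda Bn^{1/q-1}.$$
Since $B\le n^{1/4}$ and $q\ge8$, this is $\ll\Lambda n^{-1/2}$. ∎

## Appendix B: Asymptotic result for the partial Kendall's tau

### Proof of Theorem 3

*A weighted representation.* In case (a) we have $\beta=2$ and $d<2s=d^*$, and (R) is void. Take $P_x(z)=C_x(u)+\sum_jC_x^{(j)}(u)(z_j-u_j)$. Use (Cn) if $|z-u|<u_\star/2$, and the Lipschitz property of copulas otherwise. This gives
$$|C_x(z)-P_x(z)|\lesssim\frac{(|z-u|+r)^2}{u_\star+r}.$$
In case (b), (A.2) holds everywhere with constant $\Lambda$. So in both cases (A.3) holds on the whole grid, with $\Lambda(u)$ a constant multiple of $1/(u_\star+r)$. Rounding to the grid changes this function by a bounded factor, and $\Lambda(u)\lesssim W_n(u)\log n$. With Lemma D.3,
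$$\|\sqrt n(\hat C_n-\bar C)-\mathbb G_n\|_W=o_P(1).\tag{B.1}$$

*Passing to a copula.* For a bounded function $f$ put
$$\Upsilon_n(f)=\inf_C\|\sqrt n(C-\bar C)-f\|_\infty,$$
the infimum being over all copulas. The maps $\Upsilon_n$ are 1-Lipschitz. By Lemma D.4, $\Upsilon_n(f)\to0$ whenever $f(u)=\mathsf E[g\psi_u]$ with $g$ bounded and centred. The same then holds on the uniform closure of these functions.

This closure contains the reproducing kernel Hilbert space of the Gaussian limit of $\mathbb G_n$. A centred Gaussian law on a separable Banach space is carried by the closure of its reproducing kernel Hilbert space. The extended continuous mapping theorem therefore gives $\Upsilon_n(\mathbb G_n)=o_P(1)$.

Since $W_n\ge1$, (B.1) now implies $\|\check C_n-\hat C_n\|_W=o_P(n^{-1/2})$. Thus (B.1) also holds for $\check C_n$. As $\sup W_n=o(\sqrt n)$, we have $\|\check C_n-\bar C\|_\infty=o_P(1)$.

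*Linearization.* Copulas have uniform margins, so $\iint W_n\,dC\lesssim1$ for every copula $C$. Also $\iint C\,dC'=\iint C'\,dC$ for any two copulas (Nelsen, 2006, Section 5.1). Hence
$$\sqrt n(\hat\tau_n-\bar\tau)=4\iint\sqrt n(\check C_n-\bar C)\,d(\check C_n+\bar C)=4\iint\mathbb G_n\,d(\check C_n+\bar C)+o_P(1).\tag{B.2}$$
By asymptotic equicontinuity, $\mathbb G_n$ can be approximated uniformly, in probability, by a step function on a fixed grid. Therefore $\iint\mathbb G_n\,d(\check C_n-\bar C)=o_P(1)$, and the influence function is $8\iint\psi_u\,d\bar C(u)$. This equals $\phi$, because
$$\iint\mathbb I\{U\le u\}\,d\bar C(u)=1-U_1-U_2+\bar C(U),\qquad 4\iint\bar C\,d\bar C=1+\bar\tau .$$

Finally, the first equality in (B.2) gives $|\hat\tau_n-\bar\tau|\lesssim\|\hat C_n-\bar C\|_W+1/n$. By (A.3) and Lemma D.3, this is $O_P(n^{-1/2})$ uniformly over the class. ∎

## Appendix C: Lower bounds

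We construct pairs of priors whose mixture distributions merge in total variation. Suppose that under the two priors the parameter is within $o_P(\delta_n)$ of two values at distance $\delta_n$. Then every estimator errs by at least $\delta_n/3$, with probability at least $1/2-o(1)$, under one of the priors.

It suffices to compare mixtures of Poisson processes with intensity $2nP$. Such a process has at least $n$ points with probability tending to one, and $n$ of them chosen at random form a sample from $P$.

### A family of distributions

Fix $u\in(0,1)^2$. Let $\Gamma\in C_c^\infty(0,1)$ equal $-1$ on an open interval $I_0\ni u_1$. Let $b\in C_c^\infty((0,1)^d)$ be nonzero, bounded by one, and antisymmetric under $x_1\mapsto1-x_1$.

For $1/h\in\mathbb N$, partition $[0,1]^d$ into cubes $Q=x_Q+[0,h]^d$ and put
$$b_\omega(x)=\sum_Q\omega_Q\,b\big((x-x_Q)/h\big),\qquad |\omega_Q|\le1 .$$
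For each $\gamma>0$, the functions $h^\gamma b_\omega$ are bounded in $\mathcal H^\gamma$.

Let $X$ be uniform, put $f=h^sb_\omega$, and define on $[0,1]^2$
$$H_x(y)=\{y_1+f(x)\Gamma(y_1)\}\,y_2+g(x)\Phi(y).\tag{C.1}$$
In each use below, for small $h$:

- $\Phi\in C_c^\infty((0,1)^2)$, and $\|g\|_\infty\Phi$ is bounded in $\mathcal H^\beta$;
- $g$ is bounded in $\mathcal H^t$, and $|g\,\partial_1\partial_2\Phi|\le1/4$;
- $\Gamma'(y_1)\,\partial_1\partial_2\Phi(y)\equiv0$.

The conditional density $1+f\Gamma'+g\,\partial_1\partial_2\Phi$ then lies in $[1/2,3/2]$. The margins are $F_{1x}(y_1)=y_1+f(x)\Gamma(y_1)$ and $F_{2x}(y_2)=y_2$, and
$$C_x(z)=z_1z_2+g(x)\,\Phi\big(F_{1x}^{-1}(z_1),z_2\big),\qquad F_{1x}^{-1}(u_1)=u_1+f(x).\tag{C.2}$$
Each derivative of $F_{1x}^{-1}$ is uniformly bounded. Hence these distributions belong to $\mathcal P$ with $I=[0,1]$, for large $L$.

### Paired signs

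Let the $\omega_Q$ be independent uniform signs. Take $g=h^tb_\omega$ under one prior and $g=-h^tb_\omega$ under the other. Suppose that $\iint(\partial_1\partial_2\Phi)^2\lesssim m$. We claim that the squared Hellinger distance between the mixtures is
$$O(n^2h^{d+2s+2t}m).\tag{C.3}$$

Split the process over a cube $Q$ into the part where $\Gamma'(y_1)\ne0$ and the rest. Given the signs, the two parts are independent. The first depends only on $f$ and the second only on $g$. Write their densities as $\bar p_1+\omega_Qp_1$ and $\bar p_2\pm\omega_Qp_2$.

The two mixtures over $Q$ have densities $\bar p_1\bar p_2\pm p_1p_2$. Their squared Hellinger distance is at most
$$2\int\frac{p_1^2}{\bar p_1}\int\frac{p_2^2}{\bar p_2},\qquad\text{and}\qquad \int\frac{p_j^2}{\bar p_j}\le\int\big(\sqrt{\bar p_j+p_j}-\sqrt{\bar p_j-p_j}\big)^2 .$$
For Poisson processes with intensities $\lambda_\pm$, the last integral is at most $\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2$. This is $O(nh^{d+2s})$ for $j=1$ and $O(nh^{d+2t}m)$ for $j=2$. Summing over the $h^{-d}$ independent cubes proves (C.3).

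### Matched moments

Now let $g$ be a constant and let $J$ be even. Let $\pi_0$ and $\pi_1$ put mass $2^{1-J}\binom Ji$ at $i/J$, for even and odd $i\in\{0,\dots,J\}$ respectively. Their difference is a multiple of a $J$th finite difference, so their moments of order below $J$ agree. Draw the $\omega_Q$ independently from $\pi_0$ or from $\pi_1$.

Let $\mathcal L_\omega$ be the likelihood ratio of $\omega_Q=\omega$ against $\omega_Q=0$ in one cube. Then
$$\mathsf E_0\,\mathcal L_\omega\mathcal L_{\omega'}=e^{\nu\omega\omega'},\qquad \nu=2nh^{d+2s}\int b^2\int(\Gamma')^2 .$$
For $\nu\le1$ it follows that
$$\mathsf E_0\Big(\int\mathcal L_\omega\,d(\pi_0-\pi_1)\Big)^2=\sum_{j\ge J}\frac{\nu^j}{j!}\Big(\int\omega^j\,d(\pi_0-\pi_1)\Big)^2\lesssim\nu^J .$$
The total variation distance between the full mixtures is thus $O(h^{-d}\nu^{J/2})$. For any $\varepsilon'>0$ it tends to zero if $J$ is large and
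$$h\asymp n^{-(1+\varepsilon')/(2s+d)}.\tag{C.4}$$

The function $\vartheta(\omega)=\int\cos(\omega b(x))\,dx$ is positive on $[0,1]$. Its $J$th derivative $\pm\int b^J\cos(\omega b)$ has no zero there. So $\vartheta_0=\int\vartheta\,d\pi_0$ and $\vartheta_1=\int\vartheta\,d\pi_1$ are distinct and positive. By antisymmetry and the law of large numbers, under prior $i$,
$$\int\sin b_\omega(x)\,dx=0,\qquad Z_h:=\int\cos b_\omega(x)\,dx=\vartheta_i+o_P(1).\tag{C.5}$$

### Proof of Theorem 2

Take $\Phi(y)=\varphi(m(y_1-u_1))\chi(y_2)$ with $\varphi\in C_c^\infty(\mathbb R)$, $\chi\in C_c^\infty(0,1)$ and $\chi(u_2)=1$. In both constructions below $m\to\infty$ and $\|g\|_\infty\le m^{-\beta}$, so the requirements on (C.1) hold.

First use paired signs, with $m=h^{-t/\beta}$ and $\varphi(z)=z$ on $[-1,1]$. Since $m|f|\le1$, (C.2) gives
$$\bar C(u)=u_1u_2\pm h^{s+t-t/\beta}\int b^2 .$$
By (C.3), the mixtures merge for $h\asymp n^{-(2+\varepsilon')/(d+2s+2t-t/\beta)}$. As $\varepsilon'>0$ is arbitrary, this yields the second exponent.

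Next use matched moments, with $m=h^{-s}$, $g=m^{-\beta}$ and $\varphi=\cos$ on $[-1,1]$. Then $\bar C(u)=u_1u_2+h^{\beta s}Z_h$. By (C.4) and (C.5), this yields the first exponent. Comparing each exponent with $1/2$ gives the last assertion. ∎

### Proof of Theorem 4

If $\bar C(z)=z_1z_2+\bar\Phi(z)$ with $\bar\Phi\in C_c^\infty((0,1)^2)$, integration by parts gives
$$\bar\tau=8\iint\bar\Phi-4\iint\partial_1\bar\Phi\,\partial_2\bar\Phi .\tag{C.6}$$

(a) Use matched moments, with $m=h^{-s}$, $g=c_0m^{-2}$ and
$$\Phi(y)=\cos(m(y_1+y_2))\,\chi(y_1)\chi(y_2),\qquad 0\ne\chi\in C_c^\infty(I_0).$$
For small fixed $c_0>0$ the requirements on (C.1) hold with $\beta=2$. The copulas are smooth with uniformly bounded second derivatives, so (Cn) holds.

By (C.2), $\bar\Phi(z)=g\int\Phi(z_1+f(x),z_2)\,dx$. Hence $\iint\bar\Phi=O(m^{-3})$. By (C.5) and $|f|\le1/m$,
$$\partial_j\bar\Phi(z)=-c_0m^{-1}Z_h\sin(m(z_1+z_2))\,\chi(z_1)\chi(z_2)+O(m^{-2}).$$
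Thus
$$\bar\tau=-2c_0^2\Big(\int\chi^2\Big)^2h^{2s}Z_h^2+O(h^{3s}).$$
Since $\vartheta_0^2\ne\vartheta_1^2$, the claim follows from (C.4).

(b) Use paired signs with a fixed $\Phi(y)=\varphi(y_1)\chi(y_2)$, where $\varphi,\chi\in C_c^\infty(0,1)$ and $\int\chi=1$. Let $\varphi$ equal one on the part of the support of $\Gamma'$ to the left of $I_0$, and zero on the part to the right. Then $\varphi'\Gamma'\equiv0$ and
$$\int_0^1\varphi(F_{1x}^{-1}(z))\,dz=\int\varphi-f(x).$$
The last term of (C.6) vanishes, because $\bar\Phi$ is a product and $\int\chi\chi'=0$. Since $\int g=0$, we get $\bar\tau=\mp8h^{s+t}\int b^2$. Apply (C.3) with $m=1$ and $h\asymp n^{-(2+\varepsilon')/(d+2s+2t)}$. ∎

## Appendix D: Auxiliary results

**Lemma D.1.** *If $d<d^*$, then $e_0,e_1,\epsilon,N$ can be chosen, depending only on $(d,s,t,\beta)$, so that (A.1) holds.*

*Proof.* Put $\sigma=s/d$ and $\theta=t/d$. The inequality $d<2(\beta-1)s$ is equivalent to $\beta\rho>1/2$. We first choose $e_0<\rho$ and $\epsilon$ so that $\zeta(k_0)\ll m_0^{-\beta}$ and
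$$m_0^{1-\beta}\eta(k_0)\ll n^{-1/2},\qquad m_0^{2-\beta}r\,\eta(m_0^2)\ll n^{-1/2},\qquad \eta(m_0^2)^2\ll n^{-1/2}.\tag{D.1}$$
If $\sigma>1/2$, any sufficiently small $e_0$ will do.

Let $\sigma\le1/2$, so that $\beta-1>1/(2\sigma)\ge1$ and $k_0=m_0n^\epsilon$. The conditions are strict inequalities between exponents, so it suffices to check them for $\epsilon=0$. Put
$$e_*=\frac{1/2-\sigma}{\beta-1-\sigma}.$$
The inequality $d<2s+(2-3/\beta)t$ is equivalent to $e_*<\theta/(\beta+\theta)$. For $e_0$ between these two numbers we have $\zeta(m_0)\ll m_0^{-\beta}$ and the first bound of (D.1). The third bound follows from
$$\eta(m_0^2)^2=m_0^{2\sigma}\eta(m_0)^2\le m_0\,\zeta(m_0)\,\eta(m_0).$$

The second quantity in (D.1) is the first multiplied by $m_0^{1+\sigma}r$. It therefore suffices to show that $(1+\sigma)e_*<\rho=\sigma/(1+2\sigma)$, and to take $e_0$ close to $e_*$.

- If $\sigma\le1/3$, use $e_*<\sigma/(2+\sigma)$ and $(1+\sigma)(1+2\sigma)<2+\sigma$.
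- If $\sigma>1/3$, use $e_*\le\sigma(1-2\sigma)/(1-2\sigma^2)$ and $(1+\sigma)(1-4\sigma^2)<1-2\sigma^2$.

In either regime, now choose $e_1$ between $\max\{e_0,1/(2\beta)\}$ and $\rho$. Then $m_Nr\ll1$, $m_N^{-\beta}\ll n^{-1/2}$ and $\kappa_N\lesssim1$. Each of the two terms of $m_l^{-\beta}\kappa_l$ is monotone in $l$. Hence $\delta\ll n^{-1/2}$, with an exponent that does not depend on $N$. A large $N$ gives (A.1). ∎

**Lemma D.2.** *Assume (X) and (F). There is an event, determined by the covariates and the pilot fold and with probability tending to one uniformly over the class, on which the following hold.*

*(i) For every fold and every size $k$ used, each cube contains $O(k)$ points and $|w_{ni}(x)|\lesssim1/k$. Moreover, for $g\in\mathcal H^\gamma(L)$ with $\gamma\le s$,*
$$\Big|\sum_iw_{ni}(x)g(X_i)-g(x)\Big|\lesssim(k/n)^{\gamma/d}.$$

*(ii) $|F_{jx}(\xi_j(x,z))-z|\le r$ for all $j$, $x$ and $z\in[0,1]$.*

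*Proof.* Rescale a cube to $[0,1]^d$, and let $\mathbf b$ be the vector of monomials of degree less than $s$. By (X), the expectation of $\Sigma=k^{-1}\sum_i\mathbf b(X_i)\mathbf b(X_i)^\top$, summed over the points of the fold in the cube, has eigenvalues bounded above and below. Every size is a positive power of $n$. Bernstein's inequality and a union bound therefore give the same property for all the matrices $\Sigma$, and also bound the numbers of points.

Now $w_{ni}(x)=k^{-1}\mathbf b(x)^\top\Sigma^{-1}\mathbf b(X_i)$. These weights reproduce polynomials of degree less than $s$, and Taylor's formula proves (i).

For (ii), the centred part of $\tilde F_{jx}(y)$ is a bounded combination of the coordinates of
$$k^{-1}\sum_i\mathbf b(X_i)\mathbb I\{Y_{ji}\le y\}-k^{-1}\sum_i\mathbf b(X_i)F_{jX_i}(y).$$
Both sums are monotone in $y$, and the second is bounded and continuous. Up to $O(1/n)$ it thus suffices to consider $n$ values of $y$ for each coordinate. Hoeffding's inequality and a union bound give the order $\sqrt{\log n/k}$. With $k=n^{2\rho}$ and (i), we get $\sup_{x,y}|\tilde F_{jx}(y)-F_{jx}(y)|\le r$.

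Finally, $\tilde F_{jx}<z$ to the left of $\xi_j(x,z)$, and $\tilde F_{jx}\ge z$ at this point or along a sequence decreasing to it. Continuity of $F_{jx}$ gives (ii). If $\xi_j(x,z)$ is infinite, one of the two inequalities in (ii) is trivial and the other follows in the same way. ∎

In the last two lemmas, either (C) holds and $K$ is as in Theorem 1, or (Cn) holds and $K=[0,1]^2$.

**Lemma D.3.** *The process $\mathbb G_n$ converges weakly in $\ell^\infty(K)$ to a centred Gaussian process with continuous paths. Moreover $\mathsf E\sup_K|\mathbb G_n|\lesssim1$, uniformly over the class.*

*Proof.* Cover $K$ by $O(\varepsilon^{-2})$ squares of side $\varepsilon$. Over one square, the indicators in (2.1) oscillate by $O(\varepsilon^{1/2})$ in $L^2$. Under (C), $C_x^{(j)}$ oscillates by $O(\varepsilon^{\min(\beta-1,1)})$.

Under (Cn), integrating the bounds on the second derivatives shows that $C_x^{(j)}$ is continuous on $\{0<u_j<1\}$. It also shows that $C_x^{(j)}$ oscillates by $O(\varepsilon^{1/4})$ on squares where $\min(u_j,1-u_j)\ge\sqrt\varepsilon$. On each of the other squares, $\sup|\mathbb I\{U_j\le u_j\}-u_j|$ has $L^2$ norm $O(\varepsilon^{1/4})$.

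So the bounded class $\{\psi_u\}$ has polynomial $L^2$ bracketing numbers, with uniform constants, and $u\mapsto\psi_u$ is continuous in $L^2$. A class with finite bracketing integral is Donsker, and the expected supremum of its empirical process is bounded by a multiple of that integral (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). ∎

**Lemma D.4.** *Let $g(X,Y)$ be bounded and centred, and let $\bar C_\varepsilon$ be the partial copula of the law $(1+\varepsilon g)\,dP$. Then, uniformly on $K$,*
$$\bar C_\varepsilon(u)=\bar C(u)+\varepsilon\,\mathsf E[g\psi_u]+o(\varepsilon).$$

*Proof.* Put $\bar g(x)=\mathsf E[g\mid X=x]$, $\varepsilon_x=\varepsilon/(1+\varepsilon\bar g(x))$ and
$$\gamma_x(z)=\mathsf E\big[(g-\bar g(x))\mathbb I\{U\le z\}\mid X=x\big].$$
The function $\gamma_x$ is uniformly Lipschitz, and its margins $\gamma_{jx}$ vanish at $0$ and $1$. Under the new law, the conditional copula is the copula of the distribution function $C_x+\varepsilon_x\gamma_x$. The marginal quantiles of this function at $u$ are
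$$z_j=u_j-\varepsilon_x\gamma_{jx}(u_j)+O(\varepsilon^2),\qquad |z_j-u_j|\lesssim|\varepsilon|\min(u_j,1-u_j).$$
The $C_x^{(j)}$ are equicontinuous near $K$ wherever $u_j$ stays away from $0$ and $1$. Near those two values we use the last bound and the Lipschitz property of $C_x$. Hence the new conditional copula is
$$C_x(u)+\varepsilon_x\Big\{\gamma_x(u)-\sum_jC_x^{(j)}(u)\gamma_{jx}(u_j)\Big\}+o(\varepsilon),$$
uniformly in $x$ and $u\in K$. Integrating against $(1+\varepsilon\bar g)\,dP_X$ gives the claim. ∎
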